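# Sharp conditions on the scaling parameter of a descent hybrid conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid conjugate gradient method ADHCG of Livieris, Tampakas and Pintelas is known to satisfy $\liminf\|g_k\|=0$ under the Wolfe conditions if the level set is bounded, the gradient is Lipschitz continuous, and the scaling parameter $\theta_k$ stays between two positive constants. We keep the bounded level set and show that the Lipschitz condition and the upper bound can both be deleted. For Lipschitz gradients and at least two variables, we also determine how far the lower bound can be relaxed. Let $\{\vartheta_k\}\subset(0,1]$ be nonincreasing. The condition $\theta_k\ge\vartheta_k$ guarantees convergence if and only if $\sum\vartheta_k^2=\infty$. Using $\vartheta_k$ as a floor for the capped Oren–Luenberger scaling guarantees convergence if and only if $\sum\vartheta_k=\infty$. We also settle the two implemented versions of the method, which the known theorem does not cover in general. The Oren–Spedicato version converges for every continuously differentiable function with a bounded level set. The Oren–Luenberger version can converge, with suitably chosen strong Wolfe steps, to a nonstationary point of a $C^\infty$ function with Lipschitz gradient and bounded level sets.

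**Keywords** Unconstrained optimization · Conjugate gradient method · Self-scaling memoryless BFGS · Global convergence · Counterexample

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Conjugate gradient methods approach the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\tag{1.2}$$

where $g_k=g(x_k)$ and $d_{k+1}$ combines $g_{k+1}$ with $d_k$ through an update parameter $\beta_k$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Dai–Yuan [7] and Hestenes–Stiefel [12] parameters are

$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

Following Andrei [2], Babaie-Kafaki and Ghanbari [4] studied the convex combination

$$\beta_k=\lambda_k\beta_k^{\rm DY}+(1-\lambda_k)\max\{\beta_k^{\rm HS},0\},\qquad\lambda_k\in[0,1].\tag{1.3}$$

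Livieris, Tampakas and Pintelas [14] chose $\lambda_k$ by fitting the direction matrix to the self-scaling memoryless BFGS matrix, which depends on a scaling parameter $\theta_k$. They called the resulting algorithm ADHCG. Their Theorem 4.1 gives

$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.4}$$

for Wolfe steps, provided that the level set is bounded, the gradient is Lipschitz continuous, and

$$0<\theta_{\min}\le\theta_k\le\theta_{\max}.\tag{1.5}$$

Throughout, convergence of the method means (1.4). To our knowledge, theirs is the best result available for ADHCG. However, neither of the two scalings implemented in [14] need satisfy (1.5).

The proof in [14] follows Gilbert and Nocedal [10] and Hager and Zhang [11]. It requires $\beta_k$ to be small whenever the step is shorter than a fixed threshold, and no such threshold is available when $\theta_k\to0$. Li, Ni and Zhang [13] dispensed with Lipschitz continuity for a different method, by truncating $\beta_k$ so that an angle condition holds. ADHCG has no such truncation.

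On the negative side, Powell [18], Dai [5] and Mascarenhas [15] constructed nonconvergent runs of conjugate gradient and BFGS methods. Diao [8] recently did so for all Wolfe constants, on functions with unbounded level sets. Asl and Overton [3] showed that scaled memoryless BFGS can fail on a nonsmooth function. These examples do not concern the scaling of ADHCG.

In this work we leave the algorithm and its line search unchanged, and prove the following for functions with a bounded level set.

1. Convergence needs neither a Lipschitz gradient nor an upper bound on $\theta_k$. The lower bound may tend to zero at a rate determined by the modulus of continuity of $g$. It need only be imposed on a set of iterations with bounded gaps (Theorem 4.1).
2. For Lipschitz gradients, $n\ge2$ and nonincreasing lower bounds, our decay conditions are necessary as well as sufficient, for every pair of Wolfe constants (Theorem 5.3).
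3. One of the two implemented versions always converges, and the other can fail when $n\ge2$. Among the weighted geometric means of their scalings, the equally weighted mean is the exact borderline (Corollary 4.1 and Theorem 5.3).

Section 2 recalls the scaling parameters, and Section 3 states the algorithm together with two identities. Section 4 contains the convergence analysis. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Scaling of the memoryless BFGS update

The self-scaling memoryless BFGS matrix is

$$B_{k+1}=\theta_kI-\theta_k\frac{s_ks_k^T}{s_k^Ts_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad\theta_k>0 .$$

The standard scalings, due to Oren and Luenberger [16] and to Oren and Spedicato [17], are

$$\theta_k^{\rm OL}=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad\theta_k^{\rm OS}=\frac{\|y_k\|^2}{s_k^Ty_k}.$$

With Al-Baali's cap $\theta_k\le1$ [1], they give the two versions tested in [14]. These are ADHCG$_1$, with $\theta_k=\min\{\theta_k^{\rm OL},1\}$, and ADHCG$_2$, with $\theta_k=\min\{\theta_k^{\rm OS},1\}$. Both violate (1.5) when, for example, the iterates approach the minimizer of $f(x)=x^4$.

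For $a\in\mathbb R$ we also consider

$$\theta_k^{(a)}=(\theta_k^{\rm OL})^a(\theta_k^{\rm OS})^{1-a}=\frac{\|y_k\|}{\|s_k\|}\left(\frac{s_k^Ty_k}{\|s_k\|\|y_k\|}\right)^{2a-1}.\tag{2.1}$$

If $s_k^Ty_k>0$, then $\theta_k^{(a)}\ge\|y_k\|/\|s_k\|$ for $a\le1/2$.

## 3 The descent hybrid conjugate gradient method

In ADHCG, $\lambda_k$ is the point of $[0,1]$ nearest to

$$\lambda_k^*=\frac{s_k^Tg_k}{\|g_k\|^2}\left[\frac{s_k^Ty_k}{\|s_k\|^2}-\frac1{\theta_k}\frac{\|y_k\|^2}{s_k^Ty_k}-1\right]+\left(\frac1{\theta_k}-1\right)\frac{y_k^Tg_k}{\|g_k\|^2}.\tag{3.1}$$

The direction has the form introduced in [19]:

$$d_{k+1}=-g_{k+1}+\beta_kP_{k+1}d_k,\qquad P_{k+1}=I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}.\tag{3.2}$$

Formula (3.4) of [14] omits the square in this denominator, but the analysis there uses it. By (3.2), $g_k^Td_k=-\|g_k\|^2$ for all $k$.

**Algorithm 1 (ADHCG)**

*Step 1:* Choose $x_0$ and $0<\sigma_1<\sigma_2<1$. Set $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

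*Step 2:* Find $\alpha_k>0$ satisfying the Wolfe conditions

$$f(x_k+\alpha_kd_k)-f(x_k)\le\sigma_1\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k.\tag{3.3}$$

*Step 3:* Set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

*Step 4:* Choose $\theta_k>0$ and compute $d_{k+1}$ from (1.3), (3.1) and (3.2). Increase $k$ by one and return to Step 2.

A *run* is an infinite sequence generated by Algorithm 1. A step is a *strong Wolfe step* if, in addition to (3.3), $|g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|$. We use the notation

$$\gamma_k=\|g_k\|,\quad \ell_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad q_k=-g_k^Tu_k=\frac{\gamma_k^2}{\|d_k\|},$$

$$\rho_k=\frac{\gamma_k^2}{d_k^Ty_k}=\frac{q_k}{u_k^Ty_k},\qquad h_k=\lambda_k+(1-\lambda_k)\frac{\max\{g_{k+1}^Ty_k,0\}}{\gamma_{k+1}^2}.$$

Then $0<q_k\le\gamma_k$ and $h_k\ge\lambda_k$. By (3.3), $0<\rho_k\le\bar\rho:=1/(1-\sigma_2)$.

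**Lemma 3.1** *At every iteration,*

$$\gamma_k^2\lambda_k^*=\ell_kq_k-\frac{q_k^2}{\rho_k}+\frac{\rho_k\|y_k\|^2}{\theta_k}+\left(\frac1{\theta_k}-1\right)y_k^Tg_k,\tag{3.4}$$

$$\frac{u_{k+1}}{q_{k+1}}=-\frac{g_{k+1}}{\gamma_{k+1}^2}+\frac{\rho_kh_k}{q_k}P_{k+1}u_k.\tag{3.5}$$

*If $\rho_k\ge1$, $\theta_k\le1/2$ and $\gamma_{k+1}\ge\gamma_k$, then*

$$\lambda_k^*\ge\frac{\gamma_{k+1}-\gamma_k}{2\theta_k\gamma_k}-\frac{q_k^2}{\gamma_k^2}.\tag{3.6}$$

*Proof* Substituting $s_k^Tg_k=-\ell_kq_k$ and $s_k^Ty_k=\ell_kq_k/\rho_k$ into (3.1) gives (3.4). For (3.5), divide (3.2) by $\gamma_{k+1}^2$ and use $\beta_k=\rho_kh_k\gamma_{k+1}^2/\gamma_k^2$ and $d_k=\gamma_k^2u_k/q_k$.

Under the additional hypotheses,

$$E:=\rho_k\|y_k\|^2+y_k^Tg_k\ge\tfrac12\|y_k\|^2+y_k^Tg_k=\tfrac12(\gamma_{k+1}^2-\gamma_k^2)\ge\gamma_k(\gamma_{k+1}-\gamma_k)\ge0.$$

The right side of (3.4) equals $\ell_kq_k-q_k^2/\rho_k+\rho_k\|y_k\|^2+(1/\theta_k-1)E$. This is at least $E/(2\theta_k)-q_k^2$, which proves (3.6). □

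## 4 Convergence analysis

**Assumption 1** The level set $\mathscr L=\{x: f(x)\le f(x_0)\}$ lies in a ball $\|x\|\le B$.

**Assumption 2** The gradient is Lipschitz continuous on a neighborhood of $\mathscr L$.

The main theorem uses only Assumption 1. Put $M=\max_{\mathscr L}\|g\|$. A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(t)\ge t$ and

$$\|g(x)-g(z)\|\le\omega(\|x-z\|)\qquad(x,z\in\mathscr L).$$

A modulus always exists: add $t$ to the modulus of continuity of $g$ on the ball $\|x\|\le B$. Under Assumption 2 we may take $\omega$ linear. In the lemmas below we fix a modulus and a run.

The first lemma is a form of Zoutendijk's condition.

**Lemma 4.1** *Under Assumption 1, $\sum_k\ell_kq_k<\infty$ and $q_k\to0$.*

*Proof* The first Wolfe condition gives $f(x_k)-f(x_{k+1})\ge\sigma_1\ell_kq_k$. So the iterates stay in $\mathscr L$ and the series converges. The second condition gives $(1-\sigma_2)q_k\le u_k^Ty_k\le\omega(\ell_k)$. Hence $q_k\,\omega^{-1}((1-\sigma_2)q_k)\le q_k\ell_k\to0$, which forces $q_k\to0$. □

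Next we bound the length of the path. The estimate of $\|u_{k+1}-u_k\|$ is the device of Gilbert and Nocedal [10]. We combine it with a polygonal form of the classical inequality between the length and the total curvature of a bounded curve [9]. Set

$$e_k=\omega(\ell_k)+\|y_k\|/\theta_k .$$

**Lemma 4.2** *Suppose that Assumption 1 holds and that $\gamma_k\ge\mu>0$ for all $k$. Then there are constants $C_1,C_2>0$ such that, for all $k$ and $m$,*

$$\frac{q_k}{q_{k+1}}\le\frac{q_k}\mu+C_1\min\{1,e_k\},\tag{4.1}$$

$$\sum_{k=0}^m\ell_k\le C_2\Big(1+\sum_{k=0}^mq_k\Big).\tag{4.2}$$

*Proof* We have $0\le h_k\le\lambda_k+\|y_k\|/\mu\le\bar h:=1+2M/\mu$. Since $q_k\le M$ and $\|y_k\|\le2M$, (3.4) gives

$$\mu^2\lambda_k\le M\ell_k+M\|y_k\|+(2\bar\rho+1)M\|y_k\|/\theta_k .$$

Both $\ell_k$ and $\|y_k\|$ are at most $\omega(\ell_k)$, so $h_k$ is at most a constant multiple of $e_k$. Taking norms in (3.5) gives $q_k/q_{k+1}\le q_k/\mu+\bar\rho h_k$, and (4.1) follows.

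Since $g_{k+1}^Tu_k=q_k/\rho_k-q_k$, identity (3.5) can be written as $u_{k+1}=\delta_ku_k+v_k$, where

$$\delta_k=\frac{\rho_kh_kq_{k+1}}{q_k}\ge0,\qquad v_k=-q_{k+1}\big(1+h_k(1-\rho_k)\big)\frac{g_{k+1}}{\gamma_{k+1}^2}.$$

The vectors $u_k$ and $u_{k+1}$ have norm one, so $|1-\delta_k|\le\|v_k\|$. Therefore

$$\|u_{k+1}-u_k\|\le2\|v_k\|\le2(1+\bar h\bar\rho)\,q_{k+1}/\mu .$$

Summation by parts gives

$$\sum_{k=0}^m\ell_k=u_m^Tx_{m+1}-u_0^Tx_0-\sum_{k=1}^m(u_k-u_{k-1})^Tx_k\le B\Big(2+\sum_{k=1}^m\|u_k-u_{k-1}\|\Big),$$

and (4.2) follows. □

An infinite set $\mathscr I$ of indices has *bounded gaps* if its consecutive elements differ by at most some fixed integer $p$. The next lemma says that, in a nonconvergent run, the indices at which $e_k$ is not small are frequent and control the length of the whole path.

**Lemma 4.3** *Suppose that the hypotheses of Lemma 4.2 hold and that $\mathscr I$ has bounded gaps. Then there are constants $\delta,C_3>0$, a positive integer $A$ and indices $n_1<n_2<\cdots$ in $\mathscr I$ such that, for all $j$ and $J$,*

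$$e_{n_j}>\delta,\qquad n_j\le Aj,\qquad\sum_{k=0}^{n_J}\ell_k\le C_3\Big(1+\sum_{j=1}^Jq_{n_j}\Big).\tag{4.3}$$

*Proof* Let $b=\max\{2,M/\mu+C_1\}$. By (4.1), $q_k\le bq_{k+1}$ for all $k$. Put $\delta=b^{-2p}/(2C_1)$. By Lemma 4.1, we can choose $k_1\in\mathscr I$ such that $q_k/\mu\le b^{-2p}/2$ for all $k\ge k_1$. Let $k_1<k_2<\cdots$ be the elements of $\mathscr I$ from $k_1$ on.

Call $k_i$ *long* if $e_{k_i}>\delta$, and *short* otherwise. At a short index, (4.1) gives $q_{k_i}\le b^{-2p}q_{k_i+1}$. Consequently,

$$q_{k_i}\le b^pq_{k_{i+1}}\ \text{ if $k_i$ is long},\qquad q_{k_i}\le b^{-p}q_{k_{i+1}}\ \text{ if $k_i$ is short}.\tag{4.4}$$

For all large $I$ we have $q_{k_{I+1}}<q_{k_1}$. Multiplying the inequalities (4.4) shows that more than half of $k_1,\dots,k_I$ are then long. So the long indices form an infinite sequence $n_1<n_2<\cdots$, and $n_j\le k_{2j}\le k_1+2pj$ for large $j$. This gives $A$.

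If $n_j=k_{i'}$ is the first long index with $i'\ge i$, then (4.4) gives $q_{k_i}\le2^{i-i'}q_{n_j}$. Moreover, $q_k\le b^pq_{k_i}$ for $k_{i-1}<k\le k_i$. Hence

$$\sum_{k=k_1}^{n_J}q_k\le2pb^p\sum_{j=1}^Jq_{n_j}.$$

Together with (4.2), this proves the last inequality in (4.3). □

We can now prove the main theorem.

**Theorem 4.1** *Suppose that $f$ is continuously differentiable, that Assumption 1 holds, and that $\omega$ is a modulus. Let $\mathscr I$ have bounded gaps, and let $\{\vartheta_k\}\subset(0,1]$ be nonincreasing. Consider a run of ADHCG in which*

$$\theta_k\ge\vartheta_k\min\Big\{1,\frac{\|y_k\|}{\|s_k\|}\Big\}\qquad(k\in\mathscr I),\tag{4.5}$$

*and $\theta_k>0$ is arbitrary for $k\notin\mathscr I$. Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

*(i) $\sum_k\big[\omega^{-1}(c\vartheta_k)\big]^2=\infty$ for every $c>0$.*

*(ii) $\sum_k\omega^{-1}(c\vartheta_k)=\infty$ for every $c>0$, and there is $\kappa>0$ such that $\theta_k\ge\kappa\min\{1,\theta_k^{\rm OL}\}$ for all $k\in\mathscr I$.*

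*Proof* Suppose that the conclusion fails. Then $\gamma_k\ge\mu>0$ for all $k$, and Lemma 4.3 applies.

*Step I. A lower bound on the steps.* For $k\in\mathscr I$, condition (4.5) gives

$$e_k\le\omega(\ell_k)+\max\{\|y_k\|,\ell_k\}/\vartheta_k\le2\omega(\ell_k)/\vartheta_k.$$

Put $r_k=\omega^{-1}(\delta\vartheta_k/2)$. This sequence is positive and nonincreasing, and $\ell_{n_j}>r_{n_j}$ by (4.3). Since $n_j\le Aj$,

$$\sum_{k\ge A}r_k^{\,t}\le A\sum_{j\ge1}r_{Aj}^{\,t}\le A\sum_{j\ge1}r_{n_j}^{\,t}\qquad(t=1,2).\tag{4.6}$$

*Step II. Case (i).* By (4.3), every partial sum of $\sum_j(\ell_{n_j}-C_3q_{n_j})$ is at most $C_3$. Abel summation against the nonincreasing weights $r_{n_j}$ gives

$$\sum_{j=1}^Jr_{n_j}^2\le\sum_{j=1}^Jr_{n_j}\ell_{n_j}\le C_3r_{n_1}+C_3\sum_{j=1}^Jr_{n_j}q_{n_j}\le C_3r_{n_1}+C_3\sum_{k\ge0}\ell_kq_k .$$

The last series converges by Lemma 4.1. Then (4.6) gives $\sum r_k^2<\infty$, contrary to (i).

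*Step III. Case (ii).* Since $\theta_k^{\rm OL}=q_k/(\rho_k\ell_k)$, we have

$$\delta<e_{n_j}\le\omega(\ell_{n_j})\Big(1+\frac1\kappa\max\Big\{1,\bar\rho\,\frac{\ell_{n_j}}{q_{n_j}}\Big\}\Big).$$

Suppose that $\ell_{n_j}/q_{n_j}$ were bounded along a subsequence. Since $q_k\to0$, both $\ell_{n_j}$ and the right side would tend to zero along it, which is impossible.

Hence $q_{n_j}\le\ell_{n_j}/(2C_3)$ for large $j$. By (4.3), there is a constant $C$ such that $\sum_{j\le J}\ell_{n_j}\le C+\frac12\sum_{j\le J}\ell_{n_j}$ for all $J$. Thus $\sum_jr_{n_j}\le\sum_j\ell_{n_j}<\infty$. Then (4.6) gives $\sum r_k<\infty$, contrary to (ii). □

**Corollary 4.1** *Let $f$ be continuously differentiable and satisfy Assumption 1. Then (1.4) holds for every run in each of the following cases.*

*(a) $\theta_k$ is bounded away from zero on a set of indices with bounded gaps.*

*(b) $\theta_k=\min\{\theta_k^{(a)},1\}$ with $a\le1/2$. This includes ADHCG$_2$.*

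*(c) $g$ is Hölder continuous on $\mathscr L$ with exponent $\nu\in(0,1]$, the sequence $\{\vartheta_k\}\subset(0,1]$ is nonincreasing, and either*

$$\theta_k\ge\vartheta_k\ \text{ with }\ \sum\vartheta_k^{2/\nu}=\infty,\qquad\text{or}\qquad\theta_k\ge\max\{\vartheta_k,\min\{\theta_k^{\rm OL},1\}\}\ \text{ with }\ \sum\vartheta_k^{1/\nu}=\infty .$$

*Proof* In (a) and (b), condition (4.5) holds with a constant $\vartheta_k$, using (2.1) for (b). So case (i) of the theorem applies. In (c), take $\omega(t)=t+Lt^\nu$, where $L$ is the Hölder constant. For each $c>0$, $\omega^{-1}(c\vartheta_k)$ is at least a positive multiple of $\vartheta_k^{1/\nu}$. □

Part (a) already contains Theorem 4.1 of [14], without Assumption 2 and without $\theta_{\max}$.

## 5 Sharpness of the conditions

Fix $0<\sigma_1<\sigma_2<1$. We work in $\mathbb R^2$. Adding the squares of the remaining variables to $f$ extends each example to any $n\ge2$. Let $\psi$ be a $C^\infty$ function that equals one near the origin and is supported in the open unit disk.

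The first lemma allows a construction to start at a late index.

**Lemma 5.1** *Let $F$ have a locally Lipschitz gradient on an open set $U\subset\mathbb R^2$. Let $(x_k,d_k)_{k>K}$ obey the recurrences of ADHCG for $F$, with strong Wolfe steps and with all $x_k$ in a compact set $S\subset U$. Suppose that $g_{K+1}^Td_{K+1}=-\gamma_{K+1}^2<0$ and $d_{K+1}\ne-g_{K+1}$.*

*Then there are a function $f$ and points $x_0,\dots,x_K$ such that $\{x_k\}_{k\ge0}$ is a run for $f$ with strong Wolfe steps, whatever the values of $\theta_0,\dots,\theta_K>0$. The function $f$ equals $F$ near $S$, has a globally Lipschitz gradient and bounded level sets, and is $C^\infty$ if $F$ is.*

*Proof* Write $d_{K+1}=-g_{K+1}+bv$, where $b>0$ and $v$ is a unit vector orthogonal to $g_{K+1}$. Let $\psi_0$ be a smooth function with compact support in $U$ that equals one near $S$. Put $f_{K+1}=F(x_{K+1})$, and for $0\le k\le K$ define

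$$\gamma_k=\sigma_2^{k-K}\gamma_{K+1}^2/b,\quad g_k=-\gamma_kv,\quad x_k=x_{k+1}-Rv,\quad f_k=f_{k+1}+R\gamma_k .$$

Take $R>2$ so large that the unit disks centered at $x_0,\dots,x_K$ miss the support of $\psi_0$. Set

$$f=\psi_0F+(1-\psi_0)\|x\|^2+\sum_{k=0}^K\psi(x-x_k)\big(f_k+g_k^T(x-x_k)-\|x\|^2\big).$$

This function has the prescribed values and gradients, and it equals $\|x\|^2$ outside a compact set.

For $k<K$ we have $P_{k+1}v=0$. Hence $d_k=\gamma_kv$ for all $k\le K$. At $k=K$ the two gradients are orthogonal, so $\beta_K^{\rm HS}=\beta_K^{\rm DY}=\gamma_{K+1}^2/\gamma_K^2$, and (3.2) returns $-g_{K+1}+bv$.

Finally, $f_{k+1}-f_k=g_k^Ts_k$ for $k\le K$. The ratio $g_{k+1}^Td_k/g_k^Td_k$ is $\sigma_2$ for $k<K$ and zero for $k=K$. So these are strong Wolfe steps. □

### 5.1 Summable floors and the Oren–Luenberger scaling

As in [5, 15, 18], we prescribe the iterates first and interpolate afterwards. The directions grow geometrically because every step falls slightly short. This mechanism is known from the conjugate descent method [6]. Here we must also force formula (3.1) to select $\lambda_k=1$.

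**Theorem 5.1** *Let $a>1/2$, and let $\vartheta_k\ge0$ with $\sum\vartheta_k<\infty$. There are a $C^\infty$ function satisfying Assumptions 1 and 2 and a sequence $\{x_k\}$ converging to a nonstationary point, with the following property. The sequence is a run of ADHCG with strong Wolfe steps for every choice of scalings*

$$0<\theta_k\le\max\{\vartheta_k,\theta_k^{(a)}\}.$$

*In particular, ADHCG$_1$ can converge to a nonstationary point.*

*Proof* Let $\tau=\min\{\sigma_2,1/2\}$ and $\rho=1/(1-\tau)$, so that $\rho>1$ and $\rho\tau\le1$. We take $K$ large and consider only $k>K$. The constants in $O(\cdot)$ do not depend on $K$.

*Step I. The data.* Define

$$\ell_k=4\vartheta_k+k^{-2},\qquad\gamma_k=1-\sum_{j\ge k}\ell_j\in[\tfrac12,1),$$

$$q_{K+1}=\rho^{-K-1},\qquad q_{k+1}^{-2}=\gamma_{k+1}^{-2}+\rho^2\big(q_k^{-2}-\tau^2\gamma_{k+1}^{-2}\big).\tag{5.1}$$

Since $\rho\tau\le1$, we have $q_{k+1}\le q_k/\rho$, and so $q_k\le\rho^{-k}<1/2$. Define the angles

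$$\varphi_k=\arcsin\frac{q_k}{\gamma_k},\qquad\varphi_k'=\arcsin\frac{\tau q_k}{\gamma_{k+1}},\qquad\chi_k=-\sum_{j\ge k}(\varphi_j-\varphi_j').$$

All three are $O(\rho^{-k})$, and $\chi_k+\varphi_k=\chi_{k+1}+\varphi_k'$. With $N(\chi)=(\sin\chi,\cos\chi)$ and $T(\chi)=(\cos\chi,-\sin\chi)$, set

$$g_k=\gamma_kN(\chi_k),\quad u_k=T(\chi_k+\varphi_k),\quad d_k=\frac{\gamma_k^2}{q_k}u_k,$$

$$x_k=(1,0)-\sum_{j\ge k}\ell_ju_j,\qquad f_k=\sum_{j\ge k}\ell_jq_j .$$

Then $s_k=\ell_ku_k$, $g_k^Tu_k=-q_k$, $g_{k+1}^Tu_k=-\tau q_k$ and $f_{k+1}-f_k=g_k^Ts_k$. Thus the strong Wolfe conditions hold and $\rho_k=\rho$.

We also have $P_{k+1}u_k=\cos\varphi_k'\,T(\chi_{k+1})$. By (5.1), $\cos\varphi_{k+1}/q_{k+1}=\rho\cos\varphi_k'/q_k$. Comparing components along $N(\chi_{k+1})$ and $T(\chi_{k+1})$ shows that (3.5) holds with $h_k=1$. So the directions are those of ADHCG, provided that $\lambda_k=1$.

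*Step II. The hybridization parameter.* Since $\gamma_{k+1}-\gamma_k=\ell_k\ge k^{-2}$, we have

$$\ell_k\le\|y_k\|\le\ell_k+O(\rho^{-k})\le2\ell_k.$$

Also $u_k^Ty_k\le q_k$. Hence (2.1) gives, for large $K$,

$$\theta_k^{(a)}\le2\big(k^2\rho^{-k}\big)^{2a-1}\le k^{-2}/4 .$$

Every permitted scaling therefore satisfies $\theta_k\le\ell_k/4\le1/2$. By (3.6), $\lambda_k^*\ge2-1=1$, so $\lambda_k=1$.

*Step III. Interpolation.* Let $F_0(\xi_1,\xi_2)=\xi_1\xi_2$. We have $x_k=(\gamma_k,0)+O(\rho^{-k})$, $g_k=(0,\gamma_k)+O(\rho^{-k})$ and $f_k=O(\rho^{-k})$. So both $f_k-F_0(x_k)$ and $g_k-\nabla F_0(x_k)$ are $O(\rho^{-k})$.

The first coordinate increases by at least $k^{-2}/2$ from $x_k$ to $x_{k+1}$. Hence the disks of radius $k^{-2}/8$ centered at the points $x_k$ are disjoint. Define

$$F(x)=F_0(x)+\sum_{k>K}\psi\big(8k^2(x-x_k)\big)\Big[f_k-F_0(x_k)+(g_k-\nabla F_0(x_k))^T(x-x_k)\Big].$$

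For fixed $m$, the derivatives of order $m$ of the $k$-th term are $O(k^{2m}\rho^{-k})$. Thus $F$ is $C^\infty$, with $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$. Lemma 5.1 now gives the run, in which $x_k\to(1,0)$ and $g_k\to(0,1)$. □

### 5.2 Square-summable lower bounds

When $\sum\vartheta_k=\infty$ and $\theta_k\ge\vartheta_k$, Step I of the proof of Theorem 4.1 shows that a nonconvergent run for a Lipschitz gradient has infinite length. We let the run circle a square with rounded corners. Along each corner the gradient norm increases, which keeps $\lambda_k$ large by (3.6). It falls back during a single long step along the next side.

Let $Q=[-1,1]^2$. Let $R_t$ be the counterclockwise rotation by the angle $t$, and write $x^\perp=R_{\pi/2}x$. Fix $\Lambda\ge10$ such that $\sigma_2e^{-12/\Lambda}>\sigma_1$, and consider the equation

$$\operatorname{dist}(x,R_{-t}Q)=1+\Lambda t.\tag{5.2}$$

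For $x\notin R_{-t}Q$, let $z$ be the nearest point of $R_{-t}Q$, and put

$$N=\frac{x-z}{\|x-z\|},\qquad T=N^\perp,\qquad V=\Lambda+T^Tx=\Lambda+T^Tz .$$

In the frame of the square there are two cases, up to symmetry.

- At the vertex $z=(1,1)$, we have $N=(\cos\phi,\sin\phi)$ with $0\le\phi\le\pi/2$. Then $T^Tz=\cos\phi-\sin\phi$ and $1\le N^Tz\le\sqrt2$.
- On the following edge, $z=(\xi,1)$ and $T^Tz=-\xi$.

Thus $|T^Tz|\le1$. Where the left side of (5.2) is positive, its $t$-derivative is $-T^Tz$, so it is 1-Lipschitz in $t$. Hence (5.2) has a unique solution $t=F(x)$, and $F$ is continuous and coercive.

The distance to a convex set has a locally Lipschitz gradient outside that set. By the implicit function theorem, $F$ has the locally Lipschitz gradient

$$\nabla F=N/V,\qquad\Lambda-1\le V\le\Lambda+1,$$

on $U=\{F>-1/\Lambda\}$. From now on, $z,N,T,V$ are evaluated at $t=F(x)$.

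The set $U$ consists of four *corner regions*, where $z$ is a vertex, and four *side regions*. In the counterclockwise sense, $V$ goes from $\Lambda+1$ to $\Lambda-1$ across a corner region, and from $\Lambda-1$ to $\Lambda+1$ across a side region.

**Lemma 5.2** *There are $\varepsilon\in(0,1)$ and $\bar q>0$ with the following property. Let $x$ lie in a corner region, with $\Lambda|F(x)|\le\varepsilon/2$. Let $u$ be a unit vector with $u^TT(x)>0$ and $q:=-u^T\nabla F(x)\in(0,\bar q]$. Then there is a strong Wolfe step $x^+=x+\ell u$ that ends in a corner region, satisfies $u^TT(x^+)>0$ and $0<F(x)-F(x^+)\le\ell q$, and is of one of two types.*

*Arc step:* $\ -u^T\nabla F(x^+)=\sigma_2q$, $\ \ell\le2\Lambda q$, *and* $\ (1-\sigma_2)\Lambda q/4\le V(x)-V(x^+)\le4\Lambda q$.

*Crossing step:* $\ -u^T\nabla F(x^+)=\sigma_1q$, $\ \ell\le5$, $\ V(x)\le\Lambda-\frac12$, *and* $\ V(x^+)\ge\Lambda+\frac12$.

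*Proof* Along the ray $x(s)=x+su$, let primes denote $d/ds$. Put $t=F(x(s))$ and $w=-t'=-u^TN/V$.

We first derive estimates that hold as long as $\Lambda|t|\le\varepsilon$, $0<w\le\varepsilon$ and $u^TT>0$. The constants in $O(\cdot)$ depend only on $\Lambda$. Under these conditions, $u^TT=1+O(\varepsilon)$.

In the frame of the square, the point $R_tx(s)$ has velocity $R_t(u-w\,x(s)^\perp)$. Its component along $R_tT$ is $1+O(\varepsilon)$. In this frame the boundaries between regions are normal rays, so the ray crosses them transversally and counterclockwise.

Inside a region, write $N'=\Omega T$ and $T'=-\Omega N$. Then

$$w'=-(\Omega\,u^TT+wV')/V.$$

In a side region, $N$ rotates with the square, so $\Omega=w$. Hence $V'=u^TT-wN^Tx(s)=1+O(\varepsilon)$.

In a corner region, $x(s)=z+(1+\Lambda t)N$ and $z'=wz^\perp$. Differentiating and taking the component along $T$ gives

$$\Omega=\frac{u^TT-wN^Tz}{1+\Lambda t}=1+O(\varepsilon),\qquad V'=(T^Tz)'=-(N^Tz)(\Omega-w).$$

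For small $\varepsilon$ we therefore have

$$\begin{aligned}&\text{in a side region:}&&\tfrac12\le V'\le2,&&-3w/\Lambda\le w'<0;\\&\text{in a corner region:}&&-2\le V'\le-\tfrac12,&&-2/\Lambda\le w'\le-1/(2\Lambda).\end{aligned}\tag{5.3}$$

Take $\bar q=\varepsilon/(10\Lambda)$, and follow the ray while $w\ge\sigma_1q$ and $s\le5$. On this segment $w$ decreases, $F$ drops by at most $5q\le\varepsilon/(2\Lambda)$, and $u^TT$ cannot vanish. So (5.3) remains valid.

The part of the segment lying in corner regions has length at most $2\Lambda q$, and $V$ changes on it by at most $4\Lambda q\le1/2$. The segment therefore cannot traverse a whole corner region. It meets at most one side region, and its length there is at most $4$. Hence $w$ reaches $\sigma_1q$ before $s=5$.

If $w$ reaches $\sigma_2q$ before the ray leaves its initial corner region, stop at that point. By (5.3), $(1-\sigma_2)\Lambda q/2\le\ell\le2\Lambda q$ and $\ell/2\le V(x)-V(x^+)\le2\ell$. This is an arc step.

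Otherwise the ray enters a side region with $w\ge\sigma_2q$ and leaves it with $w\ge\sigma_2e^{-12/\Lambda}q>\sigma_1q$. Stop in the next corner region, at the point where $w=\sigma_1q$. This is a crossing step.

In both cases $\sigma_1q\le w\le q$ on $[0,\ell]$. Integration gives $\sigma_1\ell q\le F(x)-F(x^+)\le\ell q$, and the strong Wolfe conditions follow. □

**Theorem 5.2** *Let $\{\vartheta_k\}\subset(0,1]$ be nonincreasing, with $\sum\vartheta_k^2<\infty$. There are a function satisfying Assumptions 1 and 2 and a run of ADHCG with strong Wolfe steps such that $\theta_k\in\{\vartheta_k,1\}$ for all $k$ and $\inf_k\|g_k\|>0$.*

*Proof* We apply ADHCG to the function $F$ above, from a large index $K+1$ on, with the steps of Lemma 5.2. We take $\theta_k=\vartheta_k$ on arc steps and $\theta_k=1$ on crossing steps. Let $T_k$ and $V_k$ denote the values of $T$ and $V$ at $x_k$, so that $\gamma_k=1/V_k$.

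*Step I. One iteration.* Put $c_0=1-\sigma_2/2$ and $c_1=(1-\sigma_2)/20$. Take $K$ so large that $\vartheta_K\le1/2$. Reduce $\bar q$ so that

$$(\Lambda+1)^2\bar q\le c_1,\qquad\sqrt{1-(\Lambda+1)^2\bar q^{\,2}}\ge\max\{1/2,(1-\sigma_2)/c_0\}.$$

Suppose that Lemma 5.2 applies at $(x_k,u_k)$. Then $u_k^TT_{k+1}$ is at least the square root above. Multiplying (3.5) by $T_{k+1}^T$ and using $h_k\ge\lambda_k$ shows that, whenever $\lambda_k>0$,

$$u_{k+1}^TT_{k+1}>0,\qquad q_{k+1}\le\frac{q_k}{\rho_k\lambda_k\,u_k^TT_{k+1}}.\tag{5.4}$$

On an arc step, $\rho_k=1/(1-\sigma_2)$ and

$$\frac{\gamma_{k+1}-\gamma_k}{\gamma_k}=\frac{V_k-V_{k+1}}{V_{k+1}}\ge\frac{(1-\sigma_2)q_k}5 .$$

By (3.6), $\lambda_k^*\ge2c_1q_k/\vartheta_k-(\Lambda+1)^2q_k^2\ge c_1q_k/\vartheta_k$. So (5.4) gives

$$q_{k+1}\le c_0\max\{q_k,\vartheta_k/c_1\}.\tag{5.5}$$

On a crossing step, $\rho_k>1$ and $\|y_k\|\ge\gamma_k-\gamma_{k+1}\ge\gamma_k/(\Lambda+1)$. With $\theta_k=1$, identity (3.4) gives

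$$\lambda_k^*\ge(\Lambda+1)^{-2}-(\Lambda+1)^2q_k^2\ge\tfrac12(\Lambda+1)^{-2}.$$

Hence

$$q_{k+1}\le4(\Lambda+1)^2q_k.\tag{5.6}$$

*Step II. An envelope.* Define

$$\hat q_k=c_1^{-1}\max_{0\le j\le k}c_0^{(k-j)/2}\vartheta_j.$$

This sequence is nonincreasing and satisfies $\hat q_{k+1}\ge\sqrt{c_0}\,\hat q_k$. Moreover,

$$\sum\hat q_k^{\,2}\le c_1^{-2}(1-c_0)^{-1}\sum\vartheta_j^2<\infty .$$

Put $\zeta_k=q_k/\hat q_k$ and $Z=4(\Lambda+1)^2/\sqrt{c_0}$. By (5.5) and (5.6),

$$\zeta_{k+1}\le\sqrt{c_0}\max\{\zeta_k,1\}\ \text{ on arc steps},\qquad\zeta_{k+1}\le Z\zeta_k\ \text{ on crossing steps}.\tag{5.7}$$

Choose $x_{K+1}$ with $F(x_{K+1})=0$ at the entrance of a corner region, so that $V_{K+1}=\Lambda+1$. Choose $u_{K+1}$ with $u_{K+1}^TT_{K+1}>0$ and $q_{K+1}=\hat q_{K+1}$. Set $d_{K+1}=\gamma_{K+1}^2u_{K+1}/q_{K+1}$.

*Step III. Induction.* We claim that, if $K$ is large, then for all $k>K$ the point $x_k$ lies in a corner region and

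$$u_k^TT_k>0,\qquad\zeta_k\le Z,\qquad\Lambda|F(x_k)|\le\varepsilon/2 .$$

This holds for $k=K+1$. Assume it up to the index $k$. Since $Z\hat q_K\le\bar q$ for large $K$, Lemma 5.2 and Step I apply. They show that $x_{k+1}$ lies in a corner region and that $u_{k+1}^TT_{k+1}>0$.

If step $k$ is an arc step, then $\zeta_{k+1}\le Z$ by (5.7), and $F$ decreases by at most $2\Lambda Z^2\hat q_k^{\,2}$.

If step $k$ is a crossing step, let $I_k$ be the maximal block of consecutive arc steps immediately before it. This block takes $V$ from at least $\Lambda+\frac12$ to at most $\Lambda-\frac12$. Therefore

$$1\le4\Lambda Z\sum_{j\in I_k}\hat q_j .\tag{5.8}$$

In particular, $|I_k|\ge1/(4\Lambda Z\hat q_K)$, so $c_0^{|I_k|/2}Z\le1$ if $K$ is large. Then (5.7) gives $\zeta_k\le1$ and $\zeta_{k+1}\le Z$. By (5.8) and the monotonicity of $\hat q$, the decrease of $F$ in this step is at most

$$5\hat q_k\le20\Lambda Z\sum_{j\in I_k}\hat q_j^{\,2}.$$

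The blocks $I_k$ are disjoint. Adding the decreases over all steps, we obtain

$$0\le-F(x_{k+1})\le22\Lambda Z^2\sum_{j>K}\hat q_j^{\,2}\le\frac{\varepsilon}{2\Lambda}$$

for large $K$. None of the requirements on $K$ depends on $k$, so the induction is complete.

The iterates lie in the compact set $\{\Lambda|F|\le\varepsilon/2\}\subset U$, and $\gamma_k\ge1/(\Lambda+1)$ for $k>K$. Lemma 5.1, with $\theta_0=\dots=\theta_K=1$, completes the proof. □

### 5.3 Necessary and sufficient conditions

We say that a condition on the scalings *guarantees convergence* if (1.4) holds for every run obeying it, for every function and starting point satisfying Assumptions 1 and 2.

**Theorem 5.3** *Let $n\ge2$ and $0<\sigma_1<\sigma_2<1$, and let $\{\vartheta_k\}\subset(0,1]$ be nonincreasing.*

*(a) The condition $\theta_k\ge\vartheta_k$ guarantees convergence if and only if $\sum\vartheta_k^2=\infty$.*

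*(b) The rule $\theta_k=\max\{\vartheta_k,\min\{\theta_k^{\rm OL},1\}\}$ guarantees convergence if and only if $\sum\vartheta_k=\infty$.*

*(c) The rule $\theta_k=\min\{\theta_k^{(a)},1\}$ guarantees convergence if and only if $a\le1/2$.*

*The same equivalences hold if only strong Wolfe steps are allowed.*

*Proof* Sufficiency follows from Corollary 4.1, with $\nu=1$ for (a) and (b). Necessity in (a) is Theorem 5.2. Necessity in (b) is Theorem 5.1 with $a=1$, and in (c) it is Theorem 5.1 with $\vartheta_k=0$. All these counterexamples use strong Wolfe steps. □

## 6 Conclusions

On a bounded level set, ADHCG satisfies $\liminf\|g_k\|=0$ without Lipschitz continuity of the gradient and without an upper bound on the scaling parameter, provided that this parameter does not decay too fast. For Lipschitz gradients and $n\ge2$, we have found the exact admissible decay of a nonincreasing lower bound. The version ADHCG$_2$ needs no safeguard. The version ADHCG$_1$ does need one, and for Lipschitz gradients it suffices to replace $\theta_k$ by $\max\{\theta_k,1/(k+1)\}$.

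Two limitations should be noted. First, our counterexamples select particular stepsizes among those accepted by the strong Wolfe conditions. They do not show that a specific line search code fails, and they do not contradict the experiments in [14]. Second, for Hölder exponents $\nu<1$ we have proved only that the conditions of Corollary 4.1(c) are sufficient. The exact thresholds in that range remain open.

## References

1. Al-Baali, M.: Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. Comput. Optim. Appl. **9**, 191–203 (1998)
2. Andrei, N.: Another hybrid conjugate gradient algorithm for unconstrained optimization. Numer. Algorithms **47**, 143–156 (2008)
3. Asl, A., Overton, M.L.: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292 (2018)
4. Babaie-Kafaki, S., Ghanbari, R.: Two hybrid nonlinear conjugate gradient methods based on a modified secant equation. Optimization **63**, 1027–1042 (2014)
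5. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
6. Dai, Y.H., Yuan, Y.X.: Convergence properties of the conjugate descent method. Adv. Math. (China) **25**, 552–562 (1996)
7. Dai, Y.H., Yuan, Y.X.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
8. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
9. Fáry, I.: Sur certaines inégalités géométriques. Acta Sci. Math. (Szeged) **12**, 117–124 (1950)
10. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
11. Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170–192 (2005)
12. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
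13. Li, B., Ni, T., Zhang, Z.: A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930 (2022)
14. Livieris, I.E., Tampakas, V., Pintelas, P.: A descent hybrid conjugate gradient method based on the memoryless BFGS update. Numer. Algorithms (2018). https://doi.org/10.1007/s11075-018-0479-1
15. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
16. Oren, S.S., Luenberger, D.G.: Self-scaling variable metric (SSVM) algorithms, Part I. Manag. Sci. **20**, 845–862 (1974)
17. Oren, S.S., Spedicato, E.: Optimal conditioning of self-scaling variable metric algorithms. Math. Program. **10**, 70–90 (1976)
18. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
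19. Zhang, L., Zhou, W., Li, D.: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numer. Math. **104**, 561–572 (2006)
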